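# Choosing the Horizon of Truncated Q from Data: A Square Law for the No Maximization Bias Probability with Many Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

**Truncated Q** (Jing et al., 2025) ranks actions by their return over a shortened horizon. It is justified by the **N**o **M**aximization **B**ias (**NMB**) probability, the probability that its greedy action is best over the full horizon. How to find the best horizon from a dataset was left open. We determine how much of that horizon's NMB probability can be recovered in a tabular model with $A$ actions, $T$ horizons, a unique best action with gap $u$, and $l$ training and $l$ validation rollouts per action in each sampled context. The answer is a **square law**. If the best horizon has NMB probability $p$, a data-driven choice attains $p^2-\eta$ once $l\ge C/u$, from a number of contexts independent of $A$. For small $u$ and large $A,T$, no choice guarantees $p^2+\eta$ when $l\le c(\ln A)/u$, even with unlimited contexts. Here $c,C$ depend only on $p,\eta$. When $u^2l$ is also small, we determine the corresponding limit for arbitrary algorithms, including those that change the horizon from context to context. It is the piecewise-linear interpolation of $p^2$ at $p=1,\frac12,\frac13,\dots$.

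## 1. Introduction

An agent that learns from logged games must compare actions using noisy returns. In **O**ffline **O**pponent **M**odeling (**OOM**), Jing et al. (2025) reduce this noise by summing only the next $h$ rewards. They measure the resulting Truncated Q by its NMB probability $y(h)$, and show that a lower bound on $y(h)$ can peak before the full horizon $T$. They tune $h$ by hand and ask how to find the optimal horizon from a given dataset.

The question raises two challenges. First, $y(h)$ is an accuracy whose labels are missing. The dataset does not say which action is best, and resolving a gap $u$ in one context takes about $1/u^2$ rollouts per action. Truncation is most attractive when that many are unavailable. Second, $y(h)$ depends on actions that no horizon recommends, since any of them might be the best one.

For the first challenge, we pool contexts. Order $1/u$ rollouts per action are enough to estimate how often one horizon beats a few others, even though no single comparison is resolved. For the second challenge, we show that pooling has a limit. With many actions, a better action can be hidden in chosen contexts without changing the law of the data at all.

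In summary, we propose **C**ommittee-based **H**orizon **S**election (**CHS**) and prove that it is worst-case optimal over a wide range. Suppose that the best horizon has NMB probability $p$, that $u$ is small, that $A$ and $T$ are large, and that $C/u\le l\le c(\ln A)/u$. Up to any fixed tolerance, which together with $p$ determines the constants:

1. ***One horizon for all contexts.*** The best guarantee is $p^2$.
2. ***Arbitrary algorithms, when $u^2l$ is small.*** The best guarantee is the linear interpolation $\phi(p)$ of the points $(1/K,1/K^2)$, $K=1,2,\dots$.

For longer samples with $l=o((\ln A)/u^2)$, beating $p^2$ with one horizon still takes a number of contexts superpolynomial in $A$. At $p=\frac12$ both limits equal $\frac14$. Thus a horizon that is right half the time may exist, while the data support a guarantee of only one quarter.

## 2. Preliminaries

A *context* $x$ is the input of Truncated Q other than the self-agent's action: its observation, the opponents' action, and the in-context data. An *instance* consists of a distribution on finitely many contexts and, for each context and action $a\in[A]$, a law for the truncated returns $(G_1,\dots,G_T)\in[0,1]^T$. Here $G_h$ is the sum of the first $h$ rewards when play continues as in the dataset, and $A,T\ge2$. No structure across contexts is assumed.

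Let $\mu_a(x)=\mathbb E[G_T\mid x,a]$. We assume that every context has a *best action* $a^*$ with $\mu_{a^*}\ge\mu_a+u$ for all $a\ne a^*$, where $0<u\le1$. This is the gap condition of Jing et al. (2025, Thm. 3.1) at $h=T$.

A *block* is a random context together with $l$ training and $l$ validation rollouts of each action, independent given the context. The dataset consists of $n$ independent blocks. In a block, Truncated Q at horizon $h$ is the training mean of $G_h$, which is the tabular least-squares fit. Its greedy action $\hat a_h$, with ties broken uniformly, is the *recommendation* of $h$. The case $h=T$ is **Original Q**. Define

$$y(h):=\mathbb P(\hat a_h=a^*),\qquad y^*:=\max_{h\in[T]}y(h),\qquad s:=u^2l .$$

We consider two kinds of procedure. Both know $A,T,u,l$ and may randomize.

- A **selector** maps the dataset to a horizon $\hat h\in[T]$. Its *success* is $\mathbb E\,y(\hat h)$.
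- An **action rule** sees the dataset and one fresh block, and outputs any action for that block. Its *success* is the probability that this action is best.

Let $N_{\rm sel}(p,q)$ be the least $n$ for which some selector has success at least $q$ on every instance with $y^*\ge p$. It is $\infty$ if there is no such $n$. Define $N_{\rm any}(p,q)$ likewise for action rules. Every selector induces an action rule, so $N_{\rm any}\le N_{\rm sel}$. Finally, for integers $K\ge1$, put

$$\phi(p):=\Big(\frac1K+\frac1{K+1}\Big)p-\frac1{K(K+1)}\qquad\text{for }\frac1{K+1}\le p\le\frac1K. \tag{1}$$

Sec. A discusses related work on *Horizon Truncation*, *Functionals of Mixtures*, and *Stable Lotteries*.

## 3. Methodology

CHS estimates the outcomes of small contests between horizons (Sec. 3.1) and then solves a zero-sum game (Sec. 3.2). Its guarantees and their optimality are stated in Sec. 3.3.

### 3.1. Contest Estimation

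Imagine a random *proxy* $t_a$ for each action that is within $u/4$ of $\mu_a$ with high probability. When $s$ is small, such a proxy cannot be computed from the data. However, we can choose its law to be a polynomial in $\mu_a$ of degree $O(1/u)$. Probabilities of events involving proxies then have unbiased estimates from $O(1/u)$ validation rollouts (Lemma B.1).

A *contest* involves a *challenger* $h_0$ and a *committee* $(h_1,\dots,h_k)$ of horizons, with repetitions allowed. In a block, the *winner* $w$ is the action with the largest proxy among $\hat a_{h_0},\dots,\hat a_{h_k}$, with ties broken by action index. The *outcome* is the partition of $\{0,\dots,k\}$ into classes with equal recommendations, with the winning class marked. A contest involves at most $k+1$ actions, however large $A$ is.

### 3.2. Committee-based Horizon Selection

Let $Z$ be the size of the winning class. The challenger's *share* is $\mathbb 1\{\hat a_{h_0}=w\}/Z$. CHS looks for a random committee against which every challenger has a small expected share.

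**Algorithm 1** Committee-based Horizon Selection

1. For every $(h_0,\dots,h_k)\in[T]^{k+1}$, estimate the probability of each outcome by Lemma B.1 and a median of means over blocks.
2. Find a distribution over committees that minimizes the largest estimated expected share of a challenger.
3. Draw a committee from this distribution and **return** a uniformly random member.

A *per-context* variant also learns a table that says which member to follow, given the pattern of agreement within the committee. It is defined in Sec. B.2.

### 3.3. The Optimality of CHS

**Theorem 3.1.** *For every $\eta>0$ there is $C$ such that the following holds for all $A,T,u$, whenever $l\ge C/u$ and $n\ge Ce^{C/s}\ln T$.*

*(a) CHS has success at least $(y^*)^2-\eta$ on every instance.*

*(b) Given $p\in(0,1]$, per-context CHS has success at least $\phi(p)-\eta$ on every instance with $y^*\ge p$.*

The proof is in Sec. B.2. It uses the training rollouts only through the recommendations, so it also applies to neural networks trained on separate data. Our main result is that neither guarantee can be improved at a comparable cost.

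**Theorem 3.2.** *Fix $p\in(0,1)$ and $q>p^2$. There are $c,C>0$ such that the following holds whenever $A,T\ge C$, $u\le c$ and $s\le c\ln A$.*

*(a) We have*

$$N_{\rm sel}(p,q)\ge\exp\Big(\frac{c\ln^2A}{s}\Big),\qquad\text{and}\qquad N_{\rm sel}(p,q)=\infty\ \text{ if }\ l\le\frac{c\ln A}{u}.$$

*(b) If moreover $q>\phi(p)$ and $s\le c$, both conclusions hold for $N_{\rm any}(p,q)$.*

The proof is in Sec. B.3. The next proposition, proved in Sec. B.4, shows that the conditions on $l$ in the two theorems have the right order.

**Proposition 3.3.** *Fix $0<q<p<1$. There are $c,C>0$ such that the following holds whenever $A,T\ge C$.*

*(a) If $s\le c$, then $N_{\rm any}(p,q)\ge e^{c/s}$. If $l\le c/u$, then $N_{\rm any}(p,q)=\infty$.*

*(b) If $l\ge C(\ln A)/u$, then $N_{\rm sel}(p,q)<\infty$.*

*(c) If $\lambda:=s/\ln A\le1$ and $u\le c\lambda^2$, then $N_{\rm sel}(p,q)\le A^{C/\lambda^4}\ln T$.*

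## 4. Analysis

**Question 1.** *What can a selector guarantee with unlimited contexts?*

For small $u$ and large $A,T$, the results give three phases.

| Rollouts per action | Best guarantee when $y^*\ge p$ | Source |
|---|---|---|
| $l\ll 1/u$ | $0$ | Prop. 3.3(a) |
| $1/u\ll l\ll(\ln A)/u$ | $p^2$ | Thms. 3.1(a), 3.2(a) |
| $l\gg(\ln A)/u$ | at least $p$ | Prop. 3.3(b) |

**Question 2.** *Where does the square come from?*

Suppose that each horizon independently recommends a good action with probability $p$. Secretly choose one horizon $j$, and hide a still better action in exactly those contexts where $j$ misses the good one. Horizon $j$ is then right with probability $p$. Another horizon is right only when both it and $j$ recommend the good action, which has probability $p^2$. If the hiding leaves the law of the data unchanged, $j$ cannot be found.

**Question 3.** *Would a better fit of Truncated Q remove the barrier?*

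No. In the hard instances, the returns at all horizons $h<T$ are deterministic and are fitted exactly. Rewards lie in $\{-1,0,1\}$, and the opponent plays no role. Truncation also really helps there: in the instances for Thm. 3.2(a), Original Q has NMB probability close to $0$. The loss comes from not knowing which horizon to use.

## 5. Discussion

**Summary.** The existence of a good truncated horizon is weaker than the ability to find it. In the middle phase above, the worst-case difference is exactly the passage from $p$ to $p^2$. When $s$ is small, choosing horizons per context, gating by confidence, or using any other action rule can raise this only to $\phi(p)$.

**Limitations and future work.** The square law concerns the NMB criterion. By Hoeffding's inequality, a horizon that maximizes the *mean return* $\mathbb E\mu_{\hat a_h}$ up to $\eta$ can be chosen from $O(\eta^{-2}\ln T)$ blocks. Our constants are large, and the lower bounds say nothing quantitative about the benchmarks of Jing et al., which have five or six actions. We do not determine the limit for action rules when $s$ is large but $o(\ln A)$. We also leave a gap between the costs $A^{c/\lambda}$ and $A^{C/\lambda^4}$ of beating the square law.

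## A. Related Work

**Horizon Truncation.** Jiang et al. (2015) show that a shorter planning horizon can help when the model is estimated. Jing et al. (2025) express this trade-off through the NMB probability. Nidadala & Guthi (2026) give examples in which truncation discards needed information. In our problem the learner sees complete returns and a good horizon is promised to exist. The obstacle is identifying it.

**Functionals of Mixtures.** Unbiased estimation of polynomial approximations, localization on an independent sample, and moment matching are established tools (Lepski et al., 1999; Cai & Low, 2011; Wu & Yang, 2016). Pooling $n$ coins with $l$ flips each gives resolution $\max\{1/l,1/\sqrt{l\ln n}\}$ (Tian et al., 2017; Vinayak et al., 2019). This is the origin of the scales $1/u$ and $e^{1/s}$ here. Lee & Valiant (2021) estimate the fraction of coins above a threshold using adaptive flips.

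The closest statistical work is Lin et al. (2026), who complete rates that they credit to Zhang and Amini. They obtain minimax rates for threshold accuracies and for choosing between two complementary models, and extend them to plurality votes with constants depending on the number of answers. Noisy population recovery (Polyanskiy et al., 2017; De et al., 2017) treats many coordinates, each with two known means. Our setting has many actions with unknown means. Accuracies are then not identifiable, yet a definite part of the best accuracy remains attainable. To our knowledge, the limits $p^2$ and $\phi(p)$ for this problem are new.

**Stable Lotteries.** The committee game and its exchangeability argument come from stable lotteries (Cheng et al., 2019), with ties shared as in Charikar et al. (2025). A quadratic guarantee is implicit in the Average Fair Share property of Aziz et al. (2017), where preferences are fully observed. We obtain it from comparisons that are never individually observed, extend it to per-context rules, and prove matching statistical lower bounds.

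## B. Detailed Theoretical Analysis

### B.1. Notations and Standard Facts

For a signed measure, $\|\cdot\|$ is its total mass in absolute value, and $\delta_z$ is the point mass at $z$. Constants $c,C$ may change from line to line and never depend on $A,T,u,l,n$.

We use two classical inequalities of Bernstein (see Borwein & Erdélyi, 1995). Let $P$ have degree at most $d$. The first is that, for real $|z|<r$,

$$|P'(z)|\le d\,(r^2-z^2)^{-1/2}\sup_{[-r,r]}|P|. \tag{2}$$

The second is that if $|P|\le1$ on $[0,1]$, then $|P(z)|\le e^{dg}$ for complex $z$, where $g\ge0$ and $\cosh g=|z|+|1-z|$. For $\mu\in(0,1)$ we have $|z|\le\Re z+|z-\mu|^2/(2\mu)$, and similarly for $1-z$ and $1-\mu$. Since $\cosh g\ge1+g^2/2$, such a $P$ satisfies

$$|P(z)|\le\exp\frac{d|z-\mu|}{\sqrt{\mu(1-\mu)}},\qquad |P(1+v)|\le e^{2d\sqrt v}\quad(v\ge0). \tag{3}$$

*Duality.* Let $E,F\subset\mathbb R$ be compact. Suppose that a linear functional on real polynomials of degree at most $d$ is bounded by $a\sup_E|P|+b\sup_F|P|$. Then it is integration against $\nu+\zeta$, for finitely supported signed measures $\nu$ on $E$ and $\zeta$ on $F$ with $\|\nu\|\le a$ and $\|\zeta\|\le b$. Indeed, the bound is the support function of the compact convex set of all such functionals.

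*Median of means.* Given $M$ statistics of a block with second moments at most $V\ge1$, all their expectations can be estimated within $\delta$, with probability $1-\delta$, from $CV\delta^{-2}\ln(2M/\delta)$ blocks.

### B.2. Proof of Thm. 3.1

We first give two lemmas.

**Lemma B.1.** *For each integer $m\ge1$, one can assign to every $\mu\in[0,1]$ a random proxy $t\in[0,1]$ with $\mathbb P(|t-\mu|\ge u/4)\le e^{-m}$ so that the following holds. Let $t_1,\dots,t_k$ be independent proxies of $\mu_1,\dots,\mu_k$. Let $\Phi:[0,1]^k\to[-M,M]$ be a finite sum of bounded measurable functions, each depending on at most $v$ coordinates. From $l'\ge50m/u$ independent $[0,1]$-valued samples with each mean $\mu_a$, one can form an unbiased estimate of $\mathbb E\Phi(t)$ with second moment at most*

$$M^2(k+1)^v\exp\big(2\cdot10^4\,vm^2/(u^2l')\big).$$

*Proof.* Let $b=\lceil50/u\rceil$. Draw $\xi\in[-\pi,\pi]$ from the Jackson-type density

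$$\Lambda(\xi)\propto\Big(\frac{\sin(b\xi/2)}{b\sin(\xi/2)}\Big)^{2m}.$$

This is an even trigonometric polynomial of degree $d=m(b-1)\le50m/u$. Write $\mu=(1+\cos\omega)/2$ and set $t=(1+\cos(\omega+\xi))/2$, so that $|t-\mu|\le|\xi|/2$. The fraction above is at least $2/\pi$ for $|\xi|\le\pi/b$, and its absolute value is always at most $\pi/(b|\xi|)$. Integrating gives

$$\mathbb P(|\xi|\ge u/2)\le\frac\pi2\Big(\frac{\pi^2}{bu}\Big)^{2m-1}\le e^{-m}.$$

The density of $\arccos(2t-1)$ at $\omega'$ is $\Lambda(\omega'-\omega)+\Lambda(\omega'+\omega)$. This is even in $\omega$, so it is a polynomial of degree at most $d$ in $\mu$. Hence $P(\mu):=\mathbb E\Phi(t)$ is a polynomial of degree at most $d$ in each variable. It is bounded by $M$ on the cube, and each of its monomials involves at most $v$ variables.

Replace each sample by a Bernoulli variable with that sample as its mean. In $P$, replace $\mu_a^j$ by the average product of $j$ distinct Bernoulli variables of coordinate $a$. The result $\hat P$ is unbiased.

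This substitution maps $(z_a-\mu_a)^j$ to the average product of $j$ distinct centered variables. These averages are orthogonal for different $j$ and have second moments $\varsigma_a^{2j}/\binom{l'}j$, where $\varsigma_a^2=\mu_a(1-\mu_a)$. If $c_{\mathbf j}$ are the Taylor coefficients of $P$ at $\mu$, then

$$\mathbb E\hat P^2=\sum_{\mathbf j}c_{\mathbf j}^2\prod_a\varsigma_a^{2j_a}\Big/\binom{l'}{j_a}.$$

By continuity, assume that $\mu$ is interior. Applying (3) in each variable, and Cauchy's estimate with radii $\varsigma_aj_a/d$, gives $|c_{\mathbf j}|\prod_a\varsigma_a^{j_a}\le M\prod_{j_a>0}(ed/j_a)^{j_a}$. Moreover,

$$\sum_{j=1}^d\frac{(ed/j)^{2j}}{\binom{l'}j}\le\sum_{j\ge1}\Big(\frac{e^2d^2}{jl'}\Big)^j\le\exp(e^2d^2/l').$$

The multi-indices with $c_{\mathbf j}\ne0$ have at most $(k+1)^v$ possible supports, each of size at most $v$. The bound follows. $\square$

**Lemma B.2.** *Let $K\ge1$ be an integer, $\alpha=\frac1K+\frac1{K+1}$ and $\beta=\frac1{K(K+1)}$. For any finite nonnegative vector $(x_i)$ with $\sum_ix_i\le1$, there is a probability vector $\sigma$ with $\sum_ix_i^2(\alpha-\sigma_i)_+\le\beta$.*

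*Proof.* Write $(\alpha-\sigma_i)_+=\max_{0\le c_i\le1}c_i(\alpha-\sigma_i)$ and put $z_i=\sqrt{c_i}\,x_i$. By the minimax theorem, it suffices to show

$$\alpha\sum_iz_i^2-\max_iz_i^2\le\beta\qquad\text{whenever }z\ge0,\ \sum_iz_i\le1.$$

We may assume $\tau:=\max_iz_i>0$. Let $j=\lfloor1/\tau\rfloor$. Moving mass toward the larger coordinates shows that $\sum_iz_i^2\le j\tau^2+(1-j\tau)^2$. So the left side is at most

$$F(\tau):=(\alpha j-1)\tau^2+\alpha(1-j\tau)^2.$$

If $\alpha(j+1)\le1$, then $F(\tau)\le0$, because $0\le1-j\tau\le\tau$. Otherwise $F$ is convex on $[\frac1{j+1},\frac1j]$, with endpoint values $\alpha/i-1/i^2$ for $i\in\{j,j+1\}$. These are at most $\beta$, since $(\frac1i-\frac1K)(\frac1i-\frac1{K+1})\ge0$ for every positive integer $i$. $\square$

*Proof of Thm. 3.1.* Choose $k$ large, then $\delta$ small, then $m$ with $(k+1)e^{-m}\le\delta$, all depending only on $\eta$.

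Given the context and the recommendations, the outcome of a contest depends on at most $k+1$ proxies. Lemma B.1 therefore gives, from each block, an unbiased estimate of each outcome probability with second moment at most $Ce^{C/s}$. By the median of means, with probability $1-\delta$ the outcome laws of all $T^{k+1}$ contests are estimated within $\delta$ in $\ell_1$.

Consider a game in which the challenger's payoff is the expectation of a $[0,2]$-valued function of the outcome. Suppose that against each distribution $\rho$ of $h_0$, some mixed strategy holds the payoff to $V$. By the minimax theorem, one mixed strategy does so against all $h_0$. An optimal strategy for the estimated game then holds the true payoff to $V+4\delta$ when the estimates are accurate. Averaged over the dataset, it holds the payoff to $V+6\delta$.

In both parts, let the challenger be a horizon attaining $y^*$. Let $O$ be the event that, in a fresh block, its recommendation is both the best action and the winner. The gap assumption gives $\mathbb P(O)\ge y^*-\delta$.

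**(a)** Against $\rho$, draw the committee i.i.d. from $\rho$. The shares of the $k+1$ participants are exchangeable and sum to one, so we may take $V=1/(k+1)$.

Now consider the committee drawn by CHS. On $O$, the number $Z-1$ counts the members that recommend the best action. Hence $\mathbb E[\mathbb 1_OZ]\le1+k\,\mathbb Ey(\hat h)$. By Cauchy–Schwarz,

$$\mathbb P(O)^2\le\mathbb E\Big[\frac{\mathbb 1_O}Z\Big]\,\mathbb E[\mathbb 1_OZ]\le\Big(\frac1{k+1}+6\delta\Big)\big(1+k\,\mathbb Ey(\hat h)\big).$$

Thus $\mathbb Ey(\hat h)\ge(y^*)^2-2\delta-\frac1{k+1}-6(k+1)\delta\ge(y^*)^2-\eta$.

**(b)** Write $\phi(p)=\alpha p-\beta$ as in (1) and Lemma B.2. A pure strategy now consists of a committee and a table. The table assigns to each partition of $\{1,\dots,k\}$ a distribution on its classes. In a fresh block, the rule finds the partition by equal recommendations, draws a class from the table, and plays that class's action.

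Let $\sigma(a)$ be the probability that the rule plays $a$. The challenger's payoff is the expectation of

$$\mathbb 1\{\hat a_{h_0}=w\}\,(\alpha-\sigma(w))_+ .$$

The strategy set is compact and the payoff is continuous. Per-context CHS draws its strategy from a solution of the estimated game.

To bound the value, fix $\rho$ and draw the committee i.i.d. from $\rho$. Let $w'$ be the winner within the committee alone. If $w\ne w'$, the challenger is the only member of the winning class. By exchangeability this has probability at most $1/(k+1)$.

Let $\pi(a)=\rho\{h:\hat a_h=a\}$, and let $\hat\pi(a)$ be the fraction of the committee recommending $a$. Given the block, $\hat\pi$ is an empirical distribution of $k$ draws from $\pi$, so $\mathbb E\|\pi-\hat\pi\|_2\le k^{-1/2}$. For any table that depends on the committee, averaging over $h_0$ bounds the payoff by

$$\frac2{k+1}+\mathbb E\big[\pi(w')(\alpha-\sigma(w'))_+\big]\le\frac4{\sqrt k}+\mathbb E\big[\hat\pi(w')(\alpha-\sigma(w'))_+\big].$$

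Condition on the committee and its partition. Let $\hat\pi_i$ be the relative size of class $i$, and let $P_i$ be the conditional probability that its action is $w'$. The numbers $x_i=\sqrt{P_i\hat\pi_i}$ sum to at most one by Cauchy–Schwarz. Lemma B.2 supplies a table for which the last expectation is at most $\beta$. So we may take $V=\beta+4/\sqrt k$.

The success of the learned rule is therefore at least

$$\mathbb E[\mathbb 1_O\sigma(w)]\ge\alpha\mathbb P(O)-\mathbb E[\mathbb 1_O(\alpha-\sigma(w))_+]\ge\phi(p)-\frac4{\sqrt k}-8\delta\ge\phi(p)-\eta.\qquad\square$$

### B.3. Proof of Thm. 3.2

An action has *offset* $z$ if its full return is Bernoulli with mean $\frac12+z$. We call its sampled returns *flips*. For a parameter $\theta>0$, define

$$d=\Big\lfloor\min\Big\{\frac\theta{4u},\frac{\theta^2}{200s}\Big\}\Big\rfloor,\qquad r=\frac{ud}\theta\le\frac14,\qquad \varepsilon(\theta)=\begin{cases}0,&\theta\ge50ul,\\2^{1-\theta^2/(200s)},&\text{otherwise.}\end{cases} \tag{4}$$

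Call a signed measure on $[-r,r]$ *null* if it integrates every polynomial of degree at most $d$ to zero. Null measures are almost invisible in the data.

**Lemma B.3.** *If $d\ge1$, $\psi$ is null, and $l'\le4l$, then $\big\|\int\mathrm{Bern}(\frac12+z)^{\otimes l'}\,d\psi(z)\big\|\le\varepsilon(\theta)\|\psi\|$.*

*Proof.* Encode the flips as signs $\xi_i$. Their density relative to fair flips is $\prod_i(1+2z\xi_i)$. By Cauchy–Schwarz and Parseval, the squared norm is at most

$$\sum_{j>d}\binom{l'}j4^j\Big(\int z^jd\psi\Big)^2\le\|\psi\|^2\sum_{d<j\le4l}\Big(\frac{16elr^2}j\Big)^j\le4^{-d}\|\psi\|^2,$$

where we used $r^2\le d/(200l)$. If $\theta\ge50ul$, then $d\ge4l$ and the sum is empty. Otherwise $d=\lfloor\theta^2/(200s)\rfloor$. $\square$

Next we imitate a positive offset by a signed measure that lies almost entirely on nonpositive offsets.

**Lemma B.4.** *Let $m\ge2$ be an integer, let $\theta=m/800$, and suppose $d\ge m$. There are finitely supported signed measures $\nu$ on $[-r,0]$ and $\zeta$ on $[2u,r]$ such that $\delta_{2u}-\nu-\zeta$ is null, $\|\nu\|\le2e^m$ and $\|\zeta\|\le2e^{-m}$.*

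*Proof.* Note that $r\ge800u$. Let $P$ have degree at most $d$. Let $M,S_-,S_+$ be the suprema of $|P|$ on $[-r,r]$, $[-r,0]$ and $[2u,r]$.

By (3), $|P(z)|\le Me^{d|z|/r}=Me^{\theta|z|/u}$. Cauchy's estimate bounds the $j$-th Taylor coefficient at $0$ by $M(e\theta/(ju))^j$. On $|z|\le8u$, the Taylor polynomial of degree $m-1$ therefore differs from $P$ by at most

$$M\sum_{j\ge m}(e/100)^j\le Me^{-2m}.$$

Extrapolate this Taylor polynomial from $[-8u,0]$ using the second bound in (3) with $v\le\frac14$. For $z\in[0,2u]$ we obtain

$$|P(z)|\le e^m(S_-+Me^{-2m})+Me^{-2m}\le e^mS_-+2e^{-m}M.$$

Since $2e^{-m}\le\frac12$, it follows that $M\le S_++2e^mS_-$. Substituting back gives $|P(2u)|\le2e^mS_-+2e^{-m}S_+$. Duality completes the proof. $\square$

We now spread this imitation over $B=\lfloor A/2\rfloor$ actions, so that its negative weights average out.

**Lemma B.5.** *There is $c>0$ such that the following holds for every $\eta>0$ and all $A$ sufficiently large in terms of $\eta$, provided $u\le c$ and $s\le c\ln A$. There are finitely supported laws $\Pi_0,\Pi_1$ on offset vectors in $[-\frac14,\frac14]^B$ with these properties.*

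1. *Every vector in their supports has at most one positive coordinate, and such a coordinate is at least $2u$.*
2. *A positive coordinate exists with probability at most $\eta$ under $\Pi_0$, and at least $1-\eta$ under $\Pi_1$.*
3. *With $2l$ flips per coordinate, the two laws of the flips have total variation distance at most $\kappa$, where $\kappa\le\exp(-c\ln^2A/s)\le1/A$. If $l\le c(\ln A)/u$, then $\kappa=0$.*
4. *Under either law, any guess based on the flips names a positive coordinate with probability at most $\eta$.*

*Proof.* Take $m=\lfloor(\ln A)/4\rfloor$ and $\theta=m/800$. For small $c$, (4) gives $d\ge m$. Let $\psi=\delta_{2u}-\nu-\zeta$ come from Lemma B.4, and set $\kappa=\varepsilon(\theta)\|\psi\|\le3A^{1/4}\varepsilon(\theta)$. For small $c$, this $\kappa$ satisfies the bounds in property 3.

The masses of $\nu$ and $\zeta$ sum to one, so $\nu\ne0$. Put $\bar\nu=|\nu|/\|\nu\|$. For a signed measure $\chi$, define

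$$\mathsf S\chi:=\frac1B\sum_{i=1}^B\bar\nu^{\otimes(i-1)}\otimes\chi\otimes\bar\nu^{\otimes(B-i)},\qquad R:=\bar\nu^{\otimes B}-\mathsf S\nu-\mathsf S\zeta .$$

The density of $\mathsf S\nu$ relative to $\bar\nu^{\otimes B}$ is an average of $B$ i.i.d. variables. Each has absolute value $\|\nu\|$ and mean within $\|\zeta\|$ of one. Hence

$$\|R\|\le\|\nu\|/\sqrt B+2\|\zeta\|=O(A^{-1/4}).$$

The measure $R$ has total mass zero. With its Jordan decomposition $R=R^+-R^-$, define the probability measures

$$\Pi_1:=\frac{\mathsf S\delta_{2u}+R^+}{1+\|R\|/2},\qquad\Pi_0:=\frac{\bar\nu^{\otimes B}+R^-}{1+\|R\|/2}.$$

Properties 1 and 2 follow from the supports of $\nu,\zeta$ and the bound on $\|R\|$. We have $\Pi_1-\Pi_0=\mathsf S\psi/(1+\|R\|/2)$. Applying Lemma B.3 to each term of $\mathsf S\psi$ gives property 3.

Under $\Pi_0$, property 4 follows from property 2. Under $\mathsf S\delta_{2u}$, the success probability is the average over $i$ of the probability of guessing $i$ when coordinate $i$ has law $\delta_{2u}$ and the others have law $\bar\nu$. Substitute $\delta_{2u}=\nu+\zeta+\psi$ and use $\nu\le\|\nu\|\bar\nu$. This bounds the average by $\|\nu\|/B+\|\zeta\|+\kappa$. Passing to $\Pi_1$ adds at most $\|R\|$. All these terms tend to zero as $A\to\infty$. $\square$

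**From worlds to instances.** We describe hard cases as *worlds*, in which each block draws fresh context parameters from a finitely supported law and the name of the context carries no information. To obtain an instance, assign independent draws to $X$ equally likely context names. As $X\to\infty$, the names in $n+1$ blocks are distinct with probability tending to one, and each $y(h)$ converges in probability to its value in the world.

We will exhibit finitely many worlds with $y^*>p$ such that every procedure has success at most some $q'$ in one of them. If $q'<q$, then by this conversion every procedure has success below $q$ on some instance with $y^*\ge p$.

*Proof of Thm. 3.2.* Choose $\eta$ small and an integer $J$ large, depending only on $p,q$, and let $T>J$. Divide the actions into a constant number of *visible* actions, $B$ *hidden* actions, and at least $A/3$ *decoys*.

A context has a visible *leader* $L$ and visible actions $b_1,\dots,b_J$, whose joint law is specified below. The leader has offset $u$. The other visible actions and the decoys have offset $0$. For $h<T$, action $a$ has the deterministic return

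$$G_h=\mathbb 1\{a=b_{\min(h,J)}\},$$

so that $\hat a_h=b_{\min(h,J)}$. This is realized by a game in which the first action selects a branch and the rewards are the increments of $G_h$.

In world $j\in[J]$, the hidden offsets are drawn from $\Pi_0$ if $b_j=L$, and from $\Pi_1$ otherwise. In the reference world $0$, they are always drawn from $\Pi_0$.

By property 1, the gap assumption always holds. The best action is the positive hidden action if there is one, and $L$ otherwise. By property 3, the joint law of a block and its visible parameters in world $j$ is within $\kappa$ of that in world $0$.

**(a)** Choose $p'\in(p,1)$ with $p'^2<q$. Let $L=1$. Independently for each $i$, let $b_i=1$ with probability $p'$, and $b_i=2$ otherwise. In world $j$, property 2 gives

$$y(j)\ge p'(1-\eta)>p,\qquad y(h)\le p'^2+\eta\quad\text{if }h<T\text{ and }\min(h,J)\ne j.$$

It remains to bound $y(T)$. If the leader's offset were $0$, exchangeability with the decoys would give $\mathbb P(\hat a_T=L)\le3/A$. The likelihood ratio of its $l$ training flips has second moment $(1+4u^2)^l\le e^{4s}$. By Cauchy–Schwarz, $\mathbb P(\hat a_T=L)\le\sqrt{3e^{4s}/A}\le\eta$. Together with property 4, this gives $y(T)\le2\eta$.

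For any selector, there is a $j$ for which the event $\{\hat h<T,\ \min(\hat h,J)=j\}$ has probability at most $1/J$ in world $0$. Its success in world $j$ is then at most

$$p'^2+2\eta+1/J+n\kappa. \tag{5}$$

**(b)** Choose $p'\in(p,1)$ with $\phi(p')<q$, and $K$ with $\frac1{K+1}\le p'\le\frac1K$. In each context, draw $K'\in\{K,K+1\}$ so that $\mathbb E[1/K']=p'$. By (1), $\mathbb E[1/K'^2]=\phi(p')$. Given $K'$, let $L,b_1,\dots,b_J$ be independent and uniform on $[K']$. Again $y(j)\ge p'(1-\eta)>p$ in world $j$.

Let a rule output $\hat a$ in the fresh block. By properties 2–4, its success in world $j$ is at most

$$\mathbb P_0(\hat a=L=b_j)+2\eta+(n+1)\kappa .$$

The fraction of indices $j$ with $b_j=L$ differs from $1/K'$ by at most $J^{-1/2}$ in expectation. So the average over $j$ of the first term is at most $\mathbb E_0[\mathbb 1\{\hat a=L\}/K']+J^{-1/2}$.

In world $0$, lower the leader's offset in the fresh block to $0$. This changes the law by at most $\sqrt{e^{8s}-1}\le\eta$ in total variation, since $s\le c$. It also makes all the data independent of $L$ given $K'$. Hence $\mathbb P_0(\hat a=L\mid K')\le1/K'+\eta$. In some world $j$, the success is therefore at most

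$$\phi(p')+3\eta+J^{-1/2}+(n+1)\kappa. \tag{6}$$

By the choice of $\eta$ and $J$, the bounds (5) and (6) can reach $q$ only if $(n+1)\kappa$ is at least a positive constant. This is impossible if $\kappa=0$. Otherwise, since $\kappa\le1/A$, it forces $n\ge\kappa^{-1/2}$ for large $A$. Property 3 completes the proof. $\square$

### B.4. Proof of Prop. 3.3

*Proof.* **(a)** Choose $K\ge3$ with $1-1/K>p$ and $2/K<q$, and let $A,T>K$. Take $\theta=1/(4K^2)$ in (4). Both hypotheses make $s$ small, and $u^2\le s$, so $d\ge1$ and $r\ge36u$.

For $P$ of degree at most $d$, let $M$ and $S$ be the suprema of $|P|$ on $[-r,r]$ and on $\{u\le|z|\le r\}$. By (2), $|P'|\le2\theta M/u$ on $[-u,u]$. Thus $M\le S+2\theta M$, which gives $M\le2S$ and $|P(u)-P(0)|\le S/K^2$. By duality, there is $\zeta$ on $\{u\le|z|\le r\}$ with $\|\zeta\|\le K^{-2}$ such that $\delta_u-\delta_0-\zeta$ is null.

Let $G_h=\mathbb 1\{a=\min(h,K)\}$ for $h<T$, and give actions $a>K$ zero full return. Let $\iota_j(z)$ assign offset $z$ to action $j$, offset $-z$ to action $j+1$ (cyclically in $[K]$), and offset $0$ to the rest of $[K]$. This satisfies the gap assumption when $|z|\ge u$. Writing $\iota_j$ also for the push-forward, world $j$ draws offsets from the normalization of the positive measure

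$$\iota_j(\delta_u-\zeta)+\sum_{i=1}^K\iota_i|\zeta|.$$

Its mass is $1+K\|\zeta\|\le1+1/K$, of which at least $1$ lies at $\iota_j(u)$. So action $j$ is best with probability at least $1-1/K$, and $y(j)>p$.

Replacing $\delta_u-\zeta$ by $\delta_0$ gives a reference law that does not depend on $j$. After complementing the flips of action $j+1$, Lemma B.3 with $4l$ flips shows that the block laws differ by at most $3\varepsilon(\theta)$. Under the reference law, a rule outputs some $j\in[K]$ with probability at most $1/K$. Its success in world $j$ is at most $2/K+3(n+1)\varepsilon(\theta)$. Both claims follow from (4).

**(b)** It suffices to estimate every $y(h)$ accurately and select the largest estimate. Let $\delta=(p-q)/10$. Apply Lemma B.1 to all $A$ actions, with $m=\lceil\ln(A/\delta)\rceil$ and with $\Phi$ the indicator that $\hat a_h$ has the strictly largest proxy. This estimates $y(h)$ with bias at most $\delta$ and a second moment bounded uniformly over instances. The median of means then gives success at least $y^*-5\delta\ge q$ for some finite $n$.

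**(c)** We reduce the second moment in (b). Let $I=\lceil200/\lambda\rceil$, $m=\lceil(I+3)\ln A\rceil$ and $a=\hat a_h$. Define

$$N_j:=\#\{b\ne a:t_b>t_a+ju/2\},\qquad\Phi:=\prod_{j=0}^I(1-N_j).$$

Then $|\Phi|\le A^{I+1}$, and $\Phi$ is a sum of functions of at most $I+2$ coordinates.

Except with probability $A^{-I-2}$, every proxy has error below $u/4$. Suppose this holds. If $a=a^*$, all $N_j$ vanish and $\Phi=1$. If $0<\mu_{a^*}-\mu_a\le Iu/2$, take the least $j\ge0$ with $t_a+ju/2\ge\max_{b\ne a^*}t_b$. The proxy $t_{a^*}$ exceeds that maximum by more than $u/2$, so $N_j=1$. Also $ju/2<t_{a^*}-t_a<(I+1)u/2$, so $j\le I$ and $\Phi=0$. In both cases, $|\mathbb E\Phi-\mathbb 1\{a=a^*\}|\le2/A$.

Take two disjoint sets of $\lfloor l/2\rfloor\ge l/3$ validation rollouts per action. On the first, estimate $\mathbb E\Phi$ by Lemma B.1. The condition $u\le c\lambda^2$ ensures that there are enough rollouts. On the second, test whether every empirical mean is at most that of $a$ plus $Iu/4$. Set the estimate to zero if the test fails.

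By Hoeffding's inequality, a difference of two empirical means deviates by $Iu/4$ in a given direction with probability at most $e^{-sI^2/48}\le A^{-4I}$. So the test fails with probability at most $A^{1-4I}$ if $a=a^*$. It passes with probability at most $A^{-4I}$ if $\mu_{a^*}-\mu_a>Iu/2$.

The resulting estimate of $y(h)$ thus has bias at most $3/A$. Its second moment is at most

$$A^{2I+2}(A+1)^{I+2}\exp(CIm^2/s)\le A^{C/\lambda^4}.$$

For large $A$, selection by the median of means as in (b) completes the proof. $\square$
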